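# List-Decodable Regression beyond the Johnson Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the list in list-decodable linear regression must be when samples are scarce. The inliers form an $\alpha$-fraction of $n$ samples and have standard Gaussian covariates in $\mathbb R^d$. The outliers are adaptive. For every $k$ and small $\alpha$, we show that $n\le(1-\varepsilon)d/\alpha^{1+1/k}$ forces a list of size $\Omega_{k,\varepsilon}(d^k)$ for any finite error. This refutes the guarantee of $\tilde O(d/\alpha)$ samples and list size $O(1/\alpha)$ stated by Pourali, Hashemian and Ardeshir-Larijani, even without noise. We also prove that, without noise, a list linear in $d$ suffices with $O(d/\alpha^{3/2})$ samples, which is optimal, and that a list polynomial in $d$ suffices with $O(d/\alpha)$ samples.

## 1 Introduction

In *list-decodable linear regression* we receive $n$ labeled examples. Of these, $\alpha n$ are independent inliers satisfying $y=\langle\ell^\star,x\rangle+\xi$, and the rest are inserted by an adversary who has seen the inliers. We must return a short list containing a vector close to $\ell^\star\in\mathbb R^d$.

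At least $d/\alpha$ samples are needed, since fewer than $d$ equations do not determine $\ell^\star$. Pourali, Hashemian and Ardeshir-Larijani [1] state that about this many suffice, with a list of size $O(1/\alpha)$ and error proportional to the noise level. The classical argument gives such a list only for $n>d/\alpha^2$, which is the Johnson bound of coding theory.

We ask what is possible between these two sample sizes. We find that the list must pass through the sizes $d,d^2,d^3,\dots$ as $n$ decreases, and that it nevertheless stays polynomial in $d$.

**Theorem 1.** *There are absolute constants $\beta_0,C_0>0$ with the following property. Fix $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$. Let $d$ be large, let $n\ge C_0d/\alpha$, and let the inlier covariates be $\mathcal N(0,I_d)$.*

1. *Let $k\ge1$ be an integer with $\alpha\le\beta_0^k$ and $n\le(1-\varepsilon)d/\alpha^{1+1/k}$. At every noise level, including zero, an algorithm with any finite error guarantee needs a list of size at least $\frac13\lfloor\varepsilon d/4k\rfloor^k$.*
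2. *Without noise, $\ell^\star$ can be recovered exactly in a list of size $(d/\alpha)^{O(\alpha^{-1}\log(1/\alpha))}$. Size $8n$ suffices if $n\ge C_0d/\alpha^{3/2}$, and size $2/(\varepsilon\alpha)$ suffices if $n\ge(1+\varepsilon)d/\alpha^2$.*

The last bound is the known Johnson bound, and the other statements are new. For small fixed $\alpha$, they show that the optimal noiseless list size jumps from $\Theta(1)$ to $\Theta(d)$ at $n=(1+o(1))d/\alpha^2$. It remains $\Theta(d)$ down to $n\asymp d/\alpha^{3/2}$, and below that it is $\Omega(d^2)$.

Sections 2 and 3 give the model and the earlier work. Section 4 introduces the distributions behind the lower bound. Section 5 describes the hard instance and the decoder, Section 6 contains the proofs, and Section 7 lists what remains open.

## 2 Notation and Assumptions

We write $[n]=\{1,\dots,n\}$ and assume that $m:=\alpha n$ is an integer. The samples are $(x_p,y_p)$, $p\in[n]$, and $X_S$ is the matrix with rows $x_p$, $p\in S$. Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard Gaussian measure on $\mathbb R$ is $\gamma$, and a *Gaussian matrix* has i.i.d. entries with law $\gamma$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$.

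The $m$ inliers are i.i.d. with
$$x\sim\mathcal N(0,I_d),\qquad y=\langle\ell^\star,x\rangle+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2)\text{ independent of }x,$$
where $\sigma\ge0$. The adversary sees the inliers, adds $n-m$ arbitrary pairs, and orders the sample. It removes nothing and does not see the algorithm's randomness. This is the contamination model of [1].

An *$(L,\Delta)$-decoder* is a measurable, possibly randomized, map from samples to lists of at most $L$ vectors. For every $\ell^\star\in\mathbb R^d$ and every adversary, its list must contain a vector within distance $\Delta$ of $\ell^\star$ with probability at least $1/2$. As in [1], the error may not depend on $\|\ell^\star\|$. Computation is unrestricted.

## 3 Previous Works

The first algorithms are due to Karmalkar, Klivans and Kothari [2] and to Raghavendra and Yau [3]. They use $d^{\mathrm{poly}(1/\alpha)}$ samples. Diakonikolas, Kane, Pensia, Pittas and Stewart [4] give an inefficient decoder with $O(d/\alpha^3)$ samples. Without noise, [2, Proposition 2.4] gives a short list whenever every hyperplane through the origin contains less than an $\alpha$-fraction of the inlier covariates. For Gaussian samples this amounts to $n>d/\alpha^2$.

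Two known lower bounds already conflict with the theorem of [1] in its stated generality. Covariates that are not anti-concentrated can force list size $d$ [2]. Lists of size $\mathrm{poly}(1/\alpha)$ force error $\Omega(\sigma/(\alpha\sqrt{\log(1/\alpha)}))$ [4]. Neither bound concerns the sample size, and neither applies to noiseless Gaussian data. They leave open whether the sample and list sizes of [1] are attainable with a weaker error guarantee. We show that they are not.

| Source | Setting | Samples | List size |
|---|---|---|---|
| Stated in [1] | sub-Gaussian | $\tilde O(d/\alpha)$ | $O(1/\alpha)$ |
| [4] | Gaussian | $O(d/\alpha^3)$ | $O(1/\alpha)$ |
| Johnson bound, [2] | Gaussian, $\sigma=0$ | $(1+\varepsilon)d/\alpha^2$ | $O(1/(\varepsilon\alpha))$ |
| [2] | a discrete product law | any | $\ge d$ |
| **This paper** | Gaussian, any $\sigma$ | $(1-\varepsilon)d/\alpha^{1+1/k}$ | $\ge\frac13\lfloor\varepsilon d/4k\rfloor^k$ |
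| **This paper** | Gaussian, $\sigma=0$ | $O(d/\alpha^{3/2})$ | $\le 8n$ |
| **This paper** | Gaussian, $\sigma=0$ | $O(d/\alpha)$ | $d^{O_\alpha(1)}$ |

In coding theory, generic linear codes have short lists far beyond the Johnson bound [5], while special codes need not [6, 7]. Our problem lies between these cases. The adversary designs most of the code, but every plausible set of inliers must look Gaussian.

Several of our tools are borrowed. Hiding a moment-matched law in a random direction is the method of [8]. Non-Gaussian projections of a Gaussian sample are studied in [9, 10], in [10] by a second moment argument for a fixed number of directions. We need $\Omega(d)$ directions, laws with atoms, and closeness in total variation. Lists shaped like sumsets appear in lower bounds for list recovery [11].

Our upper bounds follow the strategy of Dvir, Garg, Oliveira and Solymosi [12], who bound the degrees of freedom of an incidence configuration by rescaling a matrix and estimating a Frobenius norm. Lemma 4 is a variant of leverage-score reweighting [13]. Proposition 2 uses the pruning argument of [14].

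## 4 Hidden Atoms

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For $|\theta|<1$, Mehler's kernel $K_\theta(s,t)=\sum_j\theta^jh_j(s)h_j(t)$ is the density of a $\theta$-correlated Gaussian pair with respect to $\gamma\otimes\gamma$. It is positive, and
$$K_\theta(t,t)=\frac{e^{\theta t^2/(1+\theta)}}{\sqrt{1-\theta^2}}\le\frac{e^{t^2/2}}{\sqrt{1-\theta^2}}.$$

The $h_j$ are linearly independent on $[-1,1]$. We can therefore fix bounded functions $\psi_0,\dots,\psi_7$, supported on that interval, with $\int\psi_ih_j\,d\gamma=\mathbf 1[i=j]$ for $0\le i,j\le7$. Given $\beta\le2\beta_0$, put $\tau=\sqrt{8\log(1/\beta)}$ and define
$$f=\mathbf 1_{[-\tau,\tau]}+\sum_{j=0}^7\Big(\int_{|s|>\tau}h_j\,d\gamma\Big)\psi_j,\qquad f_t=1-\beta\sum_{j=0}^7h_j(t)\psi_j\quad(|t|\le\tau).$$
Our two basic measures are
$$\pi=f\gamma,\qquad \varrho_t=\beta\delta_t+f_t\gamma .$$
Both match the moments of $\gamma$ of orders $0$ through $7$. The first is supported on $[-\tau,\tau]$, and the second has an atom of mass $\beta$ at $t$.

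We have $\gamma(|s|>\tau)\le\beta^4$, so by Cauchy–Schwarz the coefficients of the $\psi_j$ in $f$ are at most $\beta^2$ in absolute value. Also $|f_t-1|\le C\beta\tau^7$. Hence, if $\beta_0$ is small enough, both measures are probability measures and
$$\|f_t-1\|_\infty\le\beta^{3/4},\qquad\|f-1\|_{L^2(\gamma)}\le\beta^{3/4},\qquad\mathbb E_{t\sim\pi}\,e^{t^2/2}\le2\tau\le\beta^{-1/2}.\tag{1}$$

## 5 Construction and Algorithm

*The hard instance.* We build one sample that has $q^k$ equally plausible explanations. Fix $\Delta>0$ and an integer $1\le q\le\varepsilon d/4k$, and set $\beta=(1+\varepsilon/4)\alpha^{1/k}$. Index the first $kq$ coordinates of $\mathbb R^d$ by pairs $(j,i)\in[k]\times[q]$. Draw independently a Haar orthogonal $d\times d$ matrix $O$ and a shift $\ell_0\sim\mathcal N(0,kd\Delta^2I_d)$. Then generate each sample $p\in[n]$ independently as follows.

1. Draw independent *anchors* $t_{p,1},\dots,t_{p,k}\sim\pi$.
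2. Independently for each $(j,i)$, with probability $\beta$ *mark* this coordinate and set $z_{p,(j,i)}=t_{p,j}$. Otherwise draw it from $f_{t_{p,j}}\gamma/(1-\beta)$.
3. Draw the other $d-kq$ coordinates of $z_p$ from $\gamma$, and draw $\xi_p\sim\mathcal N(0,\sigma^2)$.
4. Output $x_p=O^\top z_p$ and $y_p=\langle\ell_0,x_p\rangle+2\Delta\sum_jt_{p,j}+\xi_p$.

For $\mathbf i=(i_1,\dots,i_k)\in[q]^k$, let
$$\ell_{\mathbf i}=\ell_0+2\Delta\,O^\top\sum_{j=1}^ke_{(j,i_j)}.$$
These vectors are pairwise more than $2\Delta$ apart. Sample $p$ *agrees* with $\mathbf i$ if all $k$ coordinates $(j,i_j)$ are marked. This has probability $\beta^k\ge(1+\varepsilon/4)\alpha$, and it implies $y_p=\langle\ell_{\mathbf i},x_p\rangle+\xi_p$.

*The decoder.* Now let $\sigma=0$. For a small absolute constant $c_0$, call an $m\times d$ matrix $X$ with rows $x_p$ *typical* if the following hold.

- **(T1)** Its entries are algebraically independent over $\mathbb Q$.
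- **(T2)** Every row has $\|x_p\|^2\le c_0m$, and $X_S^\top X_S\succeq2c_0mI$ whenever $|S|\ge m/2$.
- **(T3)** The matrix $Q_{pp'}=\langle x_p,x_{p'}\rangle^2\mathbf 1[p\ne p']$ satisfies $Q\preceq d\,\mathbf 1\mathbf 1^\top+m^{15/8}I$.

A vector $\ell$ is a *candidate* if there is an $m$-element set $S_\ell\subseteq[n]$ such that $X_{S_\ell}$ is typical and $y_p=\langle\ell,x_p\rangle$ for all $p\in S_\ell$. We fix one such set for each candidate. The decoder returns the set $\mathcal C$ of all candidates. This is a Borel map, and we make no claim about computing it.

By (T1), any $d$ rows of a typical matrix are linearly independent. Thus $\mathcal C$ is finite and
$$|S_\ell\cap S_{\ell'}|<d\qquad\text{for distinct }\ell,\ell'\in\mathcal C.\tag{2}$$

## 6 Theoretical Analysis

The analysis has three parts. Lemmas 1 and 2 show that each explanation of the hard instance has Gaussian-looking inliers. Lemmas 3 and 4 and Proposition 1 give an inequality that every large set of candidates must satisfy. We then derive the main theorems and examine the higher thresholds.

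The first lemma says that a random rotation hides one column containing atoms, provided the expected number of atoms is below the dimension.

**Lemma 1.** *Let $\beta\le2\beta_0$ and $\beta m\le(1-\varepsilon)D$. Draw $\mathbf t\sim\pi^{\otimes m}$. Given $\mathbf t$, let $w\in\mathbb R^m$ have independent entries, either with $w_p\sim\varrho_{t_p}$ for all $p$ or with $w_p\sim\pi$ for all $p$. Independently, let $G$ and $G'$ be $m\times(D-1)$ and $m\times D$ Gaussian matrices, and let $U$ be a Haar orthogonal $D\times D$ matrix. Then*
$$d_{\rm TV}\big((\mathbf t,[w\,|\,G]U),\ (\mathbf t,G')\big)\le C_\varepsilon D^{-3/2}.$$

*Proof.* We may assume that $D$ is large in terms of $\varepsilon$. The law of $w_p$ is $b\delta_{t_p}+g_{t_p}\gamma$, where $(b,g_t)$ is $(\beta,f_t)$ or $(0,f)$. Let $\Gamma(\theta)$ be the integral of $K_\theta$ against two copies of $b\delta_t+g_t\gamma$, averaged over $t\sim\pi$. Write $u=\sqrt{1-\theta^2}$.

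By (1), the atom–atom term of $\Gamma(\theta)$ is at most $\beta^{3/2}/u$. The other three terms sum to at most
$$2b(1+\beta^{3/4})+(1-b)^2+\beta^{3/2}\le1+4\beta^{3/2}.$$
Moment matching gives $\Gamma(\theta)=1+\sum_{j\ge8}\Gamma_j\theta^j$ with $\Gamma_j\ge0$. At $\theta=\sqrt3/2$ we have $\Gamma\le1+6\beta^{3/2}$. Therefore
$$\Gamma(\theta)\le1+19\beta^{3/2}\theta^8\qquad\text{whenever }u\ge1/2.\tag{3}$$

To obtain densities, replace $w$ by $\lambda w+\sqrt{1-\lambda^2}\,w'$, where $0<\lambda<1$ and $w'$ is an independent Gaussian vector. A bound uniform in $\lambda$ suffices, since total variation is lower semicontinuous under weak convergence.

Given $\mathbf t$ and the first row $v$ of $U$, the rows of $[w\,|\,G]U$ are independent. With respect to $\mathcal N(0,I_D)$, row $p$ has density
$$bK_\lambda(t_p,\langle v,x\rangle)+\int K_\lambda(s,\langle v,x\rangle)\,g_{t_p}(s)\,d\gamma(s).$$
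Expand the product of these $m$ densities. Keep the terms that use the first summand at most $D-3$ times, and average over $v$. Call the result $\Lambda$. It is at most the full likelihood ratio. Under the law of $(\mathbf t,G')$ we have $\mathbb E\Lambda=1-\delta$, where
$$\delta=\Pr[\mathrm{Bin}(m,b)>D-3]\le e^{-c\varepsilon^2D}.$$

For unit vectors with $\langle v,v'\rangle=\theta$, the Hermite expansion gives
$$\mathbb E_x\,K_\lambda(s,\langle v,x\rangle)K_\lambda(s',\langle v',x\rangle)=K_{\lambda^2\theta}(s,s').$$
Hence $\mathbb E\Lambda^2=\mathbb E_\theta\,\Xi(\theta)$, where $\Xi(\theta)$ is a partial sum of the expansion of $\Gamma(\lambda^2\theta)^m$ into nonnegative terms. Each term of $\Xi$ contains the atom–atom factor at most $D-3$ times. The variable $\theta$ is the inner product of two independent uniform unit vectors, so its density is at most $\sqrt D\,u^{D-3}$.

If $u<1/2$, write $\beta^{3/2}/u=2\beta^{3/2}\cdot(2u)^{-1}$. This gives
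$$\Xi(\theta)\le(2u)^{-(D-3)}(1+6\beta^{3/2})^m\le(2u)^{-(D-3)}e^{6\sqrt\beta D}.$$
The powers of $u$ cancel against the density, so this range contributes $e^{-\Omega(D)}$.

If $u\ge1/2$, then (3) and the smallness of $\beta_0$ give $\Xi(\theta)\le e^{D\theta^8/4}\le1+D\theta^8e^{D\theta^2/4}$. This range contributes at most
$$1+D^{3/2}\int_{\mathbb R}\theta^8e^{-(D-6)\theta^2/4}\,d\theta=1+O(D^{-3}).$$
Thus $\mathbb E(\Lambda-1)^2\le2\delta+O(D^{-3})$. The total variation distance is at most $\delta+\mathbb E|\Lambda-1|$, and the lemma follows. ∎

The bound is $o(1/D)$, so we can afford to apply it to linearly many columns.

**Lemma 2.** *Let $\alpha\le\beta_0^k$ and $d/\alpha\le n\le(1-\varepsilon)d/\alpha^{1+1/k}$, and fix $\mathbf i\in[q]^k$. With probability at least $1-e^{-c\varepsilon^2d}$, at least $m$ samples of the hard instance agree with $\mathbf i$. Condition on this event, and let $I$ index the first $m$ of them. Then $X_I$ is within total variation distance $C_\varepsilon d^{-1/2}$ of a Gaussian matrix.*

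*Proof.* The first claim is a Chernoff bound, since $m\ge d$.

Write $X_I=Z_IO$. The marks are independent of the anchors, so $Z_I$ has three kinds of columns. Column $(j,i_j)$ is the anchor vector $(t_{p,j})_{p\in I}\sim\pi^{\otimes m}$. Given the anchors, the columns $(j,i)$ with $i\ne i_j$ are independent and have independent entries with laws $\varrho_{t_{p,j}}$. The last $d-kq$ columns are Gaussian.

Put $D=d-kq+1\ge(1-\varepsilon/4)d$. Then $\beta m\le(1-3\varepsilon/4)d\le(1-\varepsilon/2)D$.

Replace the columns of the second kind by fresh Gaussian columns, one at a time. Since $O$ is Haar, at each step we may rotate the current column and the last $d-kq$ columns by an independent Haar matrix without changing the law of $Z_IO$. Given the anchor vector of the current block, all other columns are independent of these $D$ columns. By Lemma 1, the step costs at most $C_\varepsilon d^{-3/2}$ in total variation.

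After these steps, each anchor column is independent of all other columns. Replace the anchor columns in the same way, using the second case of Lemma 1. There are $kq\le d$ steps in all, and the final matrix is Gaussian. ∎

We turn to the decoder. The next lemma shows that $\ell^\star$ is a candidate with high probability, whatever the adversary does.

**Lemma 3.** *If $m\ge C_0d$, an $m\times d$ Gaussian matrix is typical with probability $1-O(m^{-1/2})$.*

*Proof.* (T1) holds almost surely, since there are only countably many rational polynomials.

For (T2), fix a unit vector $v$ and a set $S$ with $|S|\ge m/2$. Then
$$\Pr[\|X_Sv\|^2\le8c_0m]\le e^m\,\mathbb Ee^{-\|X_Sv\|^2/8c_0}\le e^m(4c_0)^{m/4}.$$
Take a union bound over $S$ and over a $(\sqrt{2c_0}/3)$-net of the sphere of size at most $(9/\sqrt{2c_0})^d$. For $c_0$ small and then $C_0$ large, the failure probability is $e^{-\Omega(m)}$. Up to a failure probability of the same order, $\|X\|\le3\sqrt m$ and every row has $\|x_p\|^2\le c_0m$. Passing from the net to the sphere gives (T2).

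For (T3), let $R=Q-d(\mathbf 1\mathbf 1^\top-I)$, and expand $\mathbb E\operatorname{tr}R^4$ over closed walks. The $O(m^3)$ walks with a repeated vertex each contribute at most $\mathbb ER_{12}^4=O(d^4)$. A walk on four distinct vertices contributes the second moment of
$$\mathbb E[R_{12}R_{23}\mid x_1,x_3]=(\|x_1\|^2-d)(\|x_3\|^2-d)+2\langle x_1,x_3\rangle^2,$$
which is $O(d^2)$. So $\mathbb E\operatorname{tr}R^4=O(m^7)$. By Markov's inequality, $\|R\|\le m^{15/8}$ with probability $1-O(m^{-1/2})$. ∎

It remains to bound $|\mathcal C|$ for an arbitrary sample, which is a deterministic problem. We first show how to weight the candidates so that none has large leverage.

**Lemma 4.** *Let $\mathcal A\subset\mathbb R^d$ be finite, let $\mathcal A_1,\dots,\mathcal A_n\subseteq\mathcal A$, and let $u_\ell>0$ for $\ell\in\mathcal A$. There are a set $\mathcal D\subseteq\mathcal A$ with $\sum_{\ell\in\mathcal A\setminus\mathcal D}u_\ell\le n(d+1)$ and weights $\omega_\ell>0$ with the following property. If $P_p$ is the orthogonal projection of $\mathbb R^{\mathcal D}$ onto*
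$$E_p=\big\{\big(\omega_\ell\,\varphi(\ell)\,\mathbf 1[\ell\in\mathcal A_p]\big)_{\ell\in\mathcal D}:\ \varphi:\mathbb R^d\to\mathbb R\text{ affine}\big\},$$
*then $\sum_pP_p(\ell,\ell)\le u_\ell$ for every $\ell\in\mathcal D$.*

*Proof.* Put $\bar\ell=(1,\ell)$. For $\mathcal E\subseteq\mathcal A$, let $r_p(\mathcal E)$ be the rank of $\{\bar\ell:\ell\in\mathcal E\cap\mathcal A_p\}$. Let $r=\sum_pr_p$ and $u(\mathcal E)=\sum_{\ell\in\mathcal E}u_\ell$.

Choose $\mathcal D$ minimal under inclusion among the maximizers of $u-r$. Comparison with $\mathcal A$ gives $u(\mathcal A\setminus\mathcal D)\le r(\mathcal A)\le n(d+1)$. By minimality, there is $\eta>0$ such that
$$u(\mathcal D\setminus\mathcal E)\ge r(\mathcal D)-r(\mathcal E)+\eta\qquad\text{for all }\mathcal E\subsetneq\mathcal D.$$

For $s\in[0,\infty)^{\mathcal D}$ define
$$F(s)=\sum_\ell u_\ell s_\ell+\sum_p\log\det\Big(\sum_{\ell\in\mathcal D\cap\mathcal A_p}e^{-s_\ell}\,\bar\ell\bar\ell^\top\Big),$$
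where each determinant is taken on the span of the vectors involved. Let $\mathcal E_z=\{\ell\in\mathcal D:s_\ell\le z\}$. Choose a basis of the $p$-th span greedily, in increasing order of $s_\ell$. Exactly $r_p(\mathcal D)-r_p(\mathcal E_z)$ of its members have $s_\ell>z$. Keeping only this basis in the Cauchy–Binet formula gives
$$F(s)\ge\int_0^\infty\big[u(\mathcal D\setminus\mathcal E_z)-r(\mathcal D)+r(\mathcal E_z)\big]\,dz-F_0\ge\eta\max_\ell s_\ell-F_0,$$
with $F_0$ independent of $s$. Hence $F$ attains its minimum. At a minimizer, set $\omega_\ell=e^{-s_\ell/2}$. Then $0\le\partial F/\partial s_\ell=u_\ell-\sum_pP_p(\ell,\ell)$. ∎

The next proposition is the main step of the upper bounds. Because the covariates in each $S_\ell$ are algebraically independent, they can be moved freely to first order while all incidences between samples and candidates are preserved. We compare this supply of motions with a spectral upper bound.

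The motions are described by *derivations*, that is, additive maps $\partial:\mathbb R\to\mathbb R$ with $\partial(ab)=a\,\partial b+b\,\partial a$. We use the standard fact that arbitrary real values on a set algebraically independent over $\mathbb Q$ extend to a derivation [15, Chapter VIII, §5].

**Proposition 1.** *Let $m\ge C_0d$ and $d\ge C_0\alpha^{-8}$. Let $\nu$ be a probability distribution on $\mathcal C$ with $\max_\ell\nu(\ell)\le\alpha/16$. Put*
$$\mu_p=\nu\{\ell:p\in S_\ell\},\qquad H=\{p:\mu_p\ge\alpha/4\}.$$
*There are a set $\mathcal D\subseteq\operatorname{supp}\nu$ and orthogonal projections $P_p$ on $\mathbb R^{\mathcal D}$, for $p\in H$, with $P_p(\ell,\ell')=0$ unless $p\in S_\ell\cap S_{\ell'}$. Moreover, $P=\sum_pP_p$ and $B=\sum_p\mu_p\operatorname{rank}P_p$ satisfy*
$$P(\ell,\ell)\le8nd\,\nu(\ell),\qquad B\ge\frac m{16},\qquad\|P\|_F^2\ge c_1\frac{m^2}{d}B,$$
*where $c_1=c_0^2/34$.*

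*Proof.* *Step 1: the projections.* We have $\mathbb E_\nu|S_\ell\setminus H|=\sum_{p\notin H}\mu_p\le m/4$. So the set $\mathcal A=\{\ell\in\operatorname{supp}\nu:|S_\ell\cap H|\ge m/2\}$ has mass at least $1/2$.

Apply Lemma 4 with $u_\ell=8nd\,\nu(\ell)$, with $\mathcal A_p=\{\ell\in\mathcal A:p\in S_\ell\}$ for $p\in H$, and with $\mathcal A_p=\emptyset$ otherwise. This gives the projections, the bound on $P(\ell,\ell)$, and $\nu(\mathcal D)\ge1/4$.

Let $a_p=\dim E_p$ and $B'=\sum_{p\in H}\mu_p(a_p-1)_+$. We have $\sum_p\nu(\mathcal D\cap\mathcal A_p)\ge m/8$. The indices with $|\mathcal D\cap\mathcal A_p|\le1$ contribute at most $n\alpha/16=m/16$ to this sum. Every other index has $a_p\ge2$. Since $\mu_p\ge\nu(\mathcal D\cap\mathcal A_p)$ and $\sum_p\mu_p=m$, we obtain
$$B\ge B'\ge m/16,\qquad B\le B'+m\le17B'.$$

*Step 2: there are many motions.* Let $T$ be the space of all $w=(w_p)\in\bigoplus_{p\in H}E_p$ such that, for every $\ell\in\mathcal D$, the vector $w(\ell):=(w_p(\ell))_{p\in S_\ell\cap H}$ lies in the column space of $X_{S_\ell\cap H}$.

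For a derivation $\partial$, applied to vectors entrywise, define the affine functions $\varphi_p(v)=\partial y_p-\langle\partial x_p,v\rangle$. Differentiating $y_p=\langle x_p,\ell\rangle$ gives
$$\varphi_p(\ell)=\langle x_p,\partial\ell\rangle\qquad(p\in S_\ell).$$
Thus the elements of the spaces $E_p$ defined by the $\varphi_p$ together form a member of $T$.

Fix any candidate $\ell'$. By (T1), the vectors $\partial x_p$ for $p\in S_{\ell'}$ can be prescribed arbitrarily. Hence $T$ maps onto $\bigoplus_{p\in S_{\ell'}\cap H}E_p/E_p^0$, where $E_p^0$ is the subspace given by constant $\varphi$. So $\dim T\ge\sum_{p\in S_{\ell'}\cap H}(a_p-1)_+$. Averaging over $\ell'\sim\nu$ yields
$$\dim T\ge B'\ge B/17.\tag{4}$$

*Step 3: the spectral bound.* Define a symmetric operator $N$ on $\bigoplus_pE_p$ by
$$(Nw)_p=\sum_{p'\ne p}\langle x_p,x_{p'}\rangle P_pw_{p'}.$$
For $w\in T$, condition (T2) gives
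$$\langle w,Nw\rangle=\sum_{\ell\in\mathcal D}\Big(\|X_{S_\ell\cap H}^\top w(\ell)\|^2-\sum_{p\in S_\ell\cap H}\|x_p\|^2w_p(\ell)^2\Big)\ge c_0m\|w\|^2.$$
So $N$ has at least $\dim T$ eigenvalues that are at least $c_0m$, and $\|N\|_F^2\ge c_0^2m^2\dim T$. On the other hand,
$$\|N\|_F^2=\sum_{p\ne p'}\langle x_p,x_{p'}\rangle^2\operatorname{tr}(P_pP_{p'})=\sum_{\ell,\ell'}\sum_{p\ne p'}\langle x_p,x_{p'}\rangle^2P_p(\ell,\ell')P_{p'}(\ell,\ell').$$
The vector $(P_p(\ell,\ell'))_p$ is supported on $S_\ell$, so (T3) applies to each inner sum. Therefore
$$\|N\|_F^2\le d\|P\|_F^2+m^{15/8}\sum_pa_p\le d\|P\|_F^2+4m^{15/8}B/\alpha .$$
Since $m\ge C_0\alpha^{-8}$, the last term is at most $c_0^2m^2B/34$ when $C_0$ is large. Combining this with (4) completes the proof. ∎

The projections attached to different samples must therefore be strongly aligned. We will see that this is impossible when there are too many candidates. We can now prove the two theorems that make up Theorem 1.

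**Theorem 2 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is $d_0(\varepsilon)$ with the following property. Let $d\ge d_0(\varepsilon)$, let $k\ge1$ be an integer, let $\alpha\le\beta_0^k$, and let $d/\alpha\le n\le(1-\varepsilon)d/\alpha^{1+1/k}$. For all $\sigma,\Delta\in[0,\infty)$, every $(L,\Delta)$-decoder has*
$$L\ge\tfrac13\lfloor\varepsilon d/4k\rfloor^k.$$

*Proof.* We may assume $\Delta>0$ and $q:=\lfloor\varepsilon d/4k\rfloor\ge1$. Fix $\mathbf i$, condition as in Lemma 2, and put $W=(\ell_{\mathbf i},(x_p,y_p)_{p\in I})$.

Given $O$, the $z_p$, the marks and the noise, the vector $\ell_{\mathbf i}$ is Gaussian with covariance $kd\Delta^2I_d$ and a mean of norm $2\Delta\sqrt k$. By Pinsker's inequality, its law is within $d^{-1/2}$ of $\mathcal N(0,kd\Delta^2I_d)$. Let $W'$ consist of $\ell^\star\sim\mathcal N(0,kd\Delta^2I_d)$ and $m$ inliers drawn from the model for $\ell^\star$. Lemma 2 now gives $d_{\rm TV}(W,W')\le C_\varepsilon d^{-1/2}$.

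Consider the adversary that, given $W'$, draws the whole sample from the conditional law of the hard instance given $W=W'$. On the $W$-null set where this law is undefined or fails to contain the given inliers, it adds arbitrary outliers. For each fixed $\ell^\star$ this is a legal adversary, so the decoder succeeds against it with probability at least $1/2$.

Applying the same kernel to $W$ and $W'$ does not increase their distance. Hence, on the unconditioned hard instance, the list contains a vector within $\Delta$ of $\ell_{\mathbf i}$ with probability at least
$$\tfrac12-C_\varepsilon d^{-1/2}-e^{-c\varepsilon^2d}\ge\tfrac13.$$
This holds for all $q^k$ values of $\mathbf i$. Each listed vector is within $\Delta$ of at most one $\ell_{\mathbf i}$, so $L\ge q^k/3$. ∎

The threshold $d_0$ does not depend on $\alpha$ or $k$, which gives the following consequence at the sample size of [1].

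**Corollary 1.** *Let $d\ge d_0(1/2)$ and $n=Md/\alpha$ with $M\ge1$. Put $k=\lfloor\log(1/\alpha)/\log\max(2M,1/\beta_0)\rfloor$. If $k\ge1$, every decoder with finite error has $L\ge\frac13\lfloor d/8k\rfloor^k$.*

*Proof.* Apply Theorem 2 with $\varepsilon=1/2$. ∎

For $\alpha=1/d$ and polylogarithmic $M$, the list has size $d^{\Omega(\log d/\log\log d)}$. Thus no algorithm using $\tilde O(d/\alpha)$ samples runs in time $\mathrm{poly}(d/\alpha)$, because it could not write its output.

**Theorem 3 (Upper bounds).** *Let $\sigma=0$, $n\ge C_0d/\alpha$ and $d\ge C_0\alpha^{-8}$. Then $\ell^\star\in\mathcal C$ with probability $1-O(m^{-1/2})$, and the following hold for every sample.*

*(a) If $n\ge(1+\varepsilon)d/\alpha^2$ with $\varepsilon\in(0,1)$, then $|\mathcal C|\le2/(\varepsilon\alpha)$.*

*(b) If $n\ge C_0d/\alpha^{3/2}$, then $|\mathcal C|\le8n$.*

*(c) In all cases, $|\mathcal C|\le(16/\alpha)(32d/\alpha)^{22\alpha^{-1}\log(1/\alpha)}$.*

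*Proof.* The first claim is Lemma 3. Write $L=|\mathcal C|$.

(a) By Cauchy–Schwarz and (2),
$$L^2m^2/n\le\sum_{\ell,\ell'}|S_\ell\cap S_{\ell'}|\le Lm+L^2d.$$
Hence $L\le m/(\alpha m-d)\le2/(\varepsilon\alpha)$.

(b) Suppose $L>8n$, and apply Proposition 1 with $\nu$ uniform. Then $P(\ell,\ell)\le d$. For $\ell\ne\ell'$, (2) and Cauchy–Schwarz give $P(\ell,\ell')^2\le d\sum_pP_p(\ell,\ell')^2$. Summing the diagonal and off-diagonal entries,
$$c_1\frac{m^2}dB\le\|P\|_F^2\le2d\sum_p\operatorname{rank}P_p\le\frac{8d}\alpha B.$$
Thus $m^2\le8d^2/(c_1\alpha)$. For large $C_0$ this contradicts $m\ge C_0d/\sqrt\alpha$.

(c) We choose $\nu$ so that pairs of candidates with unusually large overlap are rare. Put $\lambda=(22/\alpha)\log(32d/\alpha)$ and suppose that $L>16\alpha^{-\lambda-1}$. Among nonnegative $\eta\in\mathbb R^n$ with $\sum_p\eta_p=m$, choose a maximizer of
$$Z(\eta)=\sum_{\ell\in\mathcal C}\prod_{p\in S_\ell}\eta_p^{\lambda/m},\qquad\text{and set}\qquad\nu(\ell)=\frac1{Z(\eta)}\prod_{p\in S_\ell}\eta_p^{\lambda/m}.$$
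Each product is at most $1$ by the AM–GM inequality. Comparison with the constant vector gives $Z(\eta)\ge L\alpha^\lambda$. So $\max\nu\le\alpha/16$, and Proposition 1 applies.

Let $\mathcal B\subseteq\mathcal C$ have positive mass, and put $\mu'_p=\nu(p\in S_\ell\mid\ell\in\mathcal B)$. Maximality and Jensen's inequality give
$$1\ge\frac{Z(\mu')}{Z(\eta)}\ge\sum_{\ell\in\mathcal B\cap\operatorname{supp}\nu}\nu(\ell)\prod_{p\in S_\ell}\Big(\frac{\mu'_p}{\eta_p}\Big)^{\lambda/m}\ge\nu(\mathcal B)\exp\Big(\frac\lambda m\sum_p\mu'_p\log\frac{\mu'_p}{\eta_p}\Big).\tag{5}$$
Taking $\mathcal B=\mathcal C$ shows that $\eta=\mu$, since relative entropy is positive for distinct distributions.

For a candidate $\ell$, let
$$\mathcal B_\ell=\Big\{\ell':\sum_{p\in S_\ell\cap S_{\ell'}\cap H}\frac1{\mu_p}>2m\Big\}.$$
If $\nu(\mathcal B_\ell)>0$, the corresponding $\mu'$ satisfies $\sum_{p\in S_\ell\cap H}\mu'_p/\mu_p>2m$. The function $\chi(x)=x\log x-x+1$ is nonnegative and at least $x\log2-1$. Hence
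$$\sum_p\mu'_p\log\frac{\mu'_p}{\mu_p}=\sum_{p:\,\mu_p>0}\mu_p\,\chi\Big(\frac{\mu'_p}{\mu_p}\Big)\ge\frac\alpha4\sum_{p\in S_\ell\cap H}\chi\Big(\frac{\mu'_p}{\mu_p}\Big)\ge\frac\alpha4(2\log2-1)m\ge\frac{\alpha m}{11}.$$
By (5), $\nu(\mathcal B_\ell)\le e^{-\alpha\lambda/11}=(\alpha/32d)^2$.

We split $\|P\|_F^2$ accordingly. For $\ell'\notin\mathcal B_\ell$, Cauchy–Schwarz gives $P(\ell,\ell')^2\le2m\sum_p\mu_pP_p(\ell,\ell')^2$. These pairs contribute at most $2mB$. For the other pairs, $P\succeq0$ gives $P(\ell,\ell')^2\le64n^2d^2\nu(\ell)\nu(\ell')$. They contribute at most
$$64n^2d^2(\alpha/32d)^2=m^2/16\le mB.$$
So $c_1m^2B/d\le3mB$, which is false when $C_0>3/c_1$. ∎

Parts (a) and (b) show that the threshold in Theorem 2 is sharp for $k=1$ and correct up to a constant factor for $k=2$. Our last result shows that every threshold is sharp for lists lying in a subspace whose dimension is a small multiple of $d$.

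**Proposition 2.** *Let $\sigma=0$, $m\ge4d$, $\varepsilon\in(0,1)$ and $1\le a\le c\,\varepsilon\alpha d/\log(2/\alpha)$. Every affine subspace of dimension $a$ contains at most $(2/\alpha)(2a)^\kappa$ candidates, where*
$$\kappa=\frac{\log(1/\alpha)}{\log(1/\rho)},\qquad\rho=\frac{(1+\varepsilon)d}m.$$

*Proof.* Let $\mathcal D$ be a set of candidates whose affine hull $F$ has dimension $j$, with $1\le j\le a$. Let $j_p$ be the affine dimension of $\mathcal D_p=\{\ell\in\mathcal D:p\in S_\ell\}$. We claim that
$$\frac1m\sum_{p\in S_\ell}j_p\le\rho j\qquad\text{for every }\ell\in\mathcal D.\tag{6}$$

Draw independent uniform indices $p_1,p_2,\dots$ from $[n]$. Let $F_i(\ell)$ be the set of points of $F$ that satisfy those of the first $i$ drawn equations whose indices belong to $S_\ell$. By (T1), while $\dim F_i(\ell)>0$, the next draw lowers this dimension with probability at least $(m-d)/n\ge\alpha/2$.

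The event $F_j(\ell)=\{\ell\}$ makes $\ell$ the unique solution in $F$ of the first $j$ equations. These events are therefore disjoint, and $|\mathcal D|\le(2/\alpha)^j$. Also,
$$\mathbb E\big[2^{\dim F_i(\ell)}\mathbf 1[\dim F_i(\ell)>0]\big]\le2^j(1-\alpha/4)^i.$$
By a union bound, there are $r=O(j\alpha^{-1}\log(2/\alpha))$ equations such that each $\ell\in\mathcal D$ is the unique solution in $F$ of some of them.

Write $F=v_0+V\mathbb R^j$. Let $\mathbb K$ be the field generated by the $jd$ entries of $V$ and, for these $r$ equations, by $y_p-\langle x_p,v_0\rangle$ and the entries of $V^\top x_p$. Its transcendence degree is at most $jd+(j+1)r\le(1+\varepsilon)jd$. All differences of members of $\mathcal D$ lie in $\mathbb K^d$.

The vector $x_p$ is orthogonal to all differences of members of $\mathcal D_p$. It therefore satisfies $j_p$ independent linear equations over $\mathbb K$. By (T1),
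$$md\le(1+\varepsilon)jd+\sum_{p\in S_\ell}(d-j_p),$$
which is (6).

Now start from all candidates in the given subspace. Draw $h=\lceil\log(2a)/\log(1/\rho)\rceil$ independent uniform indices, and keep the candidates whose sets contain all of them. A given $\ell$ survives with probability $\alpha^h$. Conditioned on this, (6) bounds the expected affine dimension of the survivors by $a\rho^h\le1/2$. So $\ell$ is the only survivor with probability at least $\alpha^h/2$. These events are disjoint, so there are at most $2\alpha^{-h}\le(2/\alpha)(2a)^\kappa$ candidates. ∎

To compare this with Theorem 2, suppose the adversary must also reveal an $a$-dimensional affine subspace containing $\ell^\star$. Fix $k$, $\varepsilon$ and a small $\alpha$, and let $a\to\infty$ within the range of Proposition 2.

The proof of Theorem 2 still applies with $q=\lfloor a/k\rfloor$, because the adversary can sample and reveal a subspace containing all the $\ell_{\mathbf i}$. So $\Omega(a^k)$ vectors are needed when $n\le(1-\varepsilon)d/\alpha^{1+1/k}$. When $n\ge(1+2\varepsilon)d/\alpha^{1+1/k}$ we have $\kappa<k$, and $o(a^k)$ vectors suffice.

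## 7 Conclusion

Against adaptive outliers, and for small $\alpha$, a dimension-free list requires $(1-o(1))d/\alpha^2$ samples. This holds for noiseless Gaussian data and for every algorithm, so no sketching or synthetic batching can give the guarantee stated in [1]. At sample size $C_0d/\alpha$, the optimal noiseless list size lies between $d^{\Omega(\log(1/\alpha))}$ and $d^{O(\alpha^{-1}\log(1/\alpha))}$.

Three questions remain open.

- We have not closed the gap between these two exponents. For $k\ge3$, the thresholds $d/\alpha^{1+1/k}$ are matched only in the setting of Proposition 2.
- Our upper bounds are noiseless and give no efficient algorithm.
- The hard regressors have norm about $\Delta d\sqrt k$. For regressors of bounded norm, the lower bound therefore concerns inverse-polynomial accuracy, and the thresholds at constant accuracy may differ.
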